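# Trading Local Calibration Data for Transmit Energy in Wireless Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server that calibrates a set predictor from one simultaneous transmission of $K$ devices over a Gaussian multiple access channel. Each device holds $n$ scores quantized to $M$ levels. In wireless federated conformal prediction (WFCP), the devices send their histograms, and the error caused by the channel does not decrease with $n$. We ask how much energy local data can save. We answer this question over all one-shot protocols, in the limit of many devices that share a total energy $\mathcal E$. Relative to centralized conformal prediction, the minimax squared calibration error is of order
$$1+\frac1{\mathcal E}\Big(1+\frac{\ln^2M}{\sqrt n}\Big),$$
uniformly in $M$, $n$ and $\mathcal E$. The energy needed to come within a constant factor of centralized accuracy thus falls from order $nM$ for WFCP to order $1+\ln^2M/\sqrt n$. It stops depending on the resolution once $n\ge\ln^4M$. For every $n$, we also determine the exact coefficient of $\ln^2M$ as $M$ grows. The proposed protocols satisfy the coverage condition at every finite $K$.

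## I. Introduction

*Conformal prediction* (CP) turns a pre-trained model into a set predictor that contains the true label with probability at least $1-\alpha$ [2]. It requires a quantile of the model's scores on calibration data. When wireless devices hold these data, the accuracy of the quantile is limited both by the amount of data and by the transmit energy. This paper studies the rate at which the first resource can replace the second.

### A. Federated Calibration over a Wireless Channel

Zhu *et al.* [1] introduced WFCP, in which the local histograms are added over the air by *type-based multiple access* (TBMA) [3]. The server restores coverage by raising the quantile level. They observed that this correction is essentially independent of the number $n$ of scores per device. As devices collect more data, the sampling error therefore falls while the channel error stays the same. To keep up with centralized CP, WFCP must increase its energy in proportion to $n$.

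### B. Local Data as a Substitute for Energy

We ask whether this behavior is necessary. A device with $n$ scores knows that only about $\sqrt n$ of them can be near the global quantile. At fine resolutions, these scores occupy different codewords, so each can be sent with amplitude proportional to $n^{-1/4}$. A small probability mass $\delta$ near the quantile attracts $n\delta$ scores, and produces a signal of size $n^{3/4}\delta$. This suggests an energy gain of $n^{3/2}$, which exceeds the factor $n$ that local averaging gives.

The argument fails at coarse resolutions, where many scores share a codeword. Furthermore, which resolutions are coarse depends on the unknown distribution, and the devices cannot consult one another. We show that the gain $n^{3/2}$ is nevertheless achievable for the entire resolution-dependent part of the error, and that it cannot be improved.

### C. Related Work

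*Federated CP.* Over noiseless links, a quantile of local quantiles provides coverage [4], with fluctuations of the centralized order [5]. Noisy links are treated in [1], without a converse. For parametric models, analog estimation over a multiple access channel is studied in [6], [7].

*Codebooks for cumulative counts.* Tree codes [8] and optimal matrix factorizations [9], [10] reduce the noise variance of cumulative counts from order $M$ to order $\ln^2M$. The best leading constant is $1/\pi^2$. Squared-logarithmic lower bounds are known under local privacy for distribution functions and quantiles [11]–[13]. These works concern linear encoders or one sample per user. Our converse, like that of [13], combines an information budget, trigonometric perturbations and the van Trees inequality.

*Multiple samples per device.* For distribution estimation under communication or privacy constraints, $n$ samples per user can reduce the squared error by a factor $n$ [14], [15]. From these papers we borrow the inversion of binomial tails and of occupancy probabilities. Our devices must agree on reference points without communicating, a task related to reproducible median estimation [16]. The use of Ramsey's theorem to make an algorithm depend only on ranks follows [17].

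To our knowledge, neither the joint dependence on $n$ and $M$ nor the exact constant for any $n\ge2$ has been determined before.

### D. Contributions and Organization

The main contributions are as follows.

- We introduce a layered form of WFCP that accepts nonlinear encoders and preserves coverage.
- We determine the minimax error over all one-shot protocols, up to factors that depend only on $\alpha$ (Theorem 1).
- We determine its exact leading term at high resolution for every $n$ (Theorem 2). It is attained by weighting the local order statistics with binomial probabilities.

Sec. II defines the problem, and Sec. III reviews codebooks and benchmarks. Sec. IV presents the protocols and the two theorems. Sec. V concludes the paper, and the Appendix contains the proofs.

## II. Setting and Problem Definition

### A. Data Model

A pre-trained model assigns to each input-label pair a quantized nonconformity score $m(x,y)\in\{1,\dots,M\}$. Each of the $K$ devices holds $n$ calibration scores, for a total of $N=Kn$. The calibration scores and the test score are i.i.d. with an arbitrary unknown probability vector $p$.

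To break ties, we subtract from each score an independent uniform variable on $[0,1)$. The resulting score $S$ is uniform on the *bin* $(m-1,m]$ given $m$. We write $P(I)=\Pr(S\in I)$ and $F(t)=P((0,t])$. For fixed $I$ and $t$, both are linear in $p$.

### B. Communication Model

Device $k$ maps its scores to a signal $\mathbf u_k\in\mathbb R^T$, and the server receives
$$\mathbf v=\sum_{k=1}^K\mathbf u_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_T),\qquad \|\mathbf u_k\|^2\le\mathcal E/K. \tag{1}$$
The channel inversion used in [1] leads to this model, with $K$ active devices and $\mathcal E=KTh_{\min}^2\mathrm{SNR}$.

The encoders may be nonlinear, may differ across devices, and may use private randomness and randomness shared with the server. There is no feedback. Since our subject is energy, the number $T$ of channel uses is unrestricted.

### C. Reliability and Calibration Error

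Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. The server selects a region $\mathcal A\subseteq(0,M]$ and predicts the set of labels whose score lies in $\mathcal A$. A protocol is *reliable* if
$$\mathbb E[P(\mathcal A)]\ge\beta\quad\text{for every }p. \tag{2}$$
We compare $\mathcal A$ with the ideal region $\mathcal A^*=\{s:F(s)\le\beta\}$ through the loss
$$\ell(\mathcal A,p)=2\int_{\mathcal A\triangle\mathcal A^*}|F(s)-\beta|\,dF(s). \tag{3}$$
For a threshold rule $\mathcal A=(0,\tau]$, this equals the squared coverage error $(F(\tau)-\beta)^2$. For any region, it is at least $(P(\mathcal A)-\beta)^2$ and at least $P(\mathcal A\triangle\mathcal A^*)^2/2$.

Let $\mathcal R_K$ be the infimum of $\sup_p\mathbb E\,\ell(\mathcal A,p)$ over all reliable protocols. For fixed $M$, $n$ and $\mathcal E$, define
$$V^-=\liminf_{K\to\infty}N\mathcal R_K,\qquad V^+=\limsup_{K\to\infty}N\mathcal R_K .$$
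The corresponding value for centralized CP is $\alpha\beta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$. We write $\operatorname{Bin}(j;d,u)=\binom dju^j(1-u)^{d-j}$.

## III. Background and Benchmarks

### A. Tree and Square-Root Codebooks

A $B$-ary *tree* repeatedly divides $(0,M]$ into $B$ equal half-open intervals, called *nodes*. When using one, we append empty bins so that $M$ is a power of $B$.

In a binary tree with $L$ levels, the *tree codeword* of a score $s$ is the indicator vector of the $L$ nodes that contain $s$. If $x$ is an endpoint of a leaf, then $\mathbb 1\{s\le x\}$ is a sum of at most $L$ of its entries [8].

We also use the square-root codebook [10]. Let $\rho_k=\binom{2k}k4^{-k}$ be the coefficients of $(1-z)^{-1/2}$, with $\rho_k=0$ for $k<0$. The vectors $(\rho_{k-i})_{k=1}^B$ and $(\rho_{j-k})_{k=1}^B$ have inner product $\mathbb 1\{i\le j\}$. Rescaling them gives vectors $\mathbf c_1,\dots,\mathbf c_B$ and $\tilde{\mathbf c}_0,\dots,\tilde{\mathbf c}_B$ with
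$$\langle\tilde{\mathbf c}_j,\mathbf c_i\rangle=\mathbb 1\{i\le j\},\qquad\|\mathbf c_i\|\le1,\qquad\|\tilde{\mathbf c}_j\|\le\gamma_B:=\sum_{k<B}\rho_k^2=\frac{\ln B}\pi+O(1). \tag{4}$$

### B. Benchmarks

In WFCP, the channel adds a variance of up to about $M/(K\mathcal E)$ to the cumulative histogram [1]. The sampling variance is of order $1/N$. The table lists the order of the energy at which the channel error falls to this level.

| Transmitted signal | Total energy |
|---|---|
| Histogram with orthogonal codewords [1] | $nM$ |
| Histogram with the best linear codebook | $n\ln^2M$ |
| Tree codeword of the local quantile, combining [4] and [8] | $\ln^2M$ |
| Optimal protocol (Theorem 1) | $1+\ln^2M/\sqrt n$ |

## IV. Layered Wireless Federated Conformal Prediction

We first describe a set predictor that works with general encoders. We then give two encoders and state their optimality.

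### A. Set Predictor

A *layer* is a bounded measurable map $\mathbf g$ from the $n$ local scores to a Euclidean space. Its mean $\mathbb E\mathbf g$ is a polynomial in $p$. We write $\mathrm D$ for the derivative at $p$ in a zero-sum direction $\phi$, viewed as a linear form in $\phi$.

The layer *reads* a linear form $\lambda$ at $p$ if $\lambda=\langle\mathbf w,\mathrm D\mathbb E\mathbf g\rangle$ for some vector $\mathbf w$. The *noise cost* of this reading is $\|\mathbf w\|\sup\|\mathbf g\|$. Its *sampling cost* is the standard deviation of $\langle\mathbf w,\mathbf g\rangle$ under $p$. Both costs are seminorms in $\mathbf w$.

As an example, let $G\ge0$ and $Z\in[0,1]$ depend on disjoint sets of scores, with $\mathbb EG>0$. Then
$$\mathrm D\mathbb EZ=\frac{\mathrm D\mathbb E[GZ]-\mathbb EZ\;\mathrm D\mathbb EG}{\mathbb EG}. \tag{5}$$
The pair $(G,GZ)$ thus reads $\mathrm D\mathbb EZ$ with $\|\mathbf w\|\le\sqrt2/\mathbb EG$ and with sampling cost at most $(\mathbb EG^2)^{1/2}/\mathbb EG$.

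Suppose that we have finitely many layers $\mathbf g_i$ and positive numbers $\delta,\kappa_i,\sigma_i$ with the following property.

**Reading condition.** For all $p$ and $t$ with $|F(t)-\beta|\le\delta$, we can write $\mathrm DF(t)=\sum_i\lambda_i$, where layer $i$ reads $\lambda_i$ with noise cost at most $\kappa_i$ and sampling cost at most $\sigma_i$.

Put $\kappa=\sum_i\kappa_i$, $\sigma=\sum_i\sigma_i$ and $W=\sigma^2+\kappa^2/\mathcal E$. Let $\mathbf f$ be the concatenation of the vectors $\sqrt{\kappa_i/\kappa}\,\mathbf g_i/\sup\|\mathbf g_i\|$, so that $\|\mathbf f\|\le1$. Among the vectors that read $\mathrm DF(t)$ from $\mathbf f$, let $\mathbf w(p,t)$ minimize
$$\operatorname{Var}_p\langle\mathbf w,\mathbf f\rangle+\|\mathbf w\|^2/\mathcal E,$$
and call the minimum $W(p,t)$. Concatenating the rescaled vectors from the reading condition gives $\|\mathbf w\|^2\le\sum_i\kappa_i\kappa=\kappa^2$. Hence $W(p,t)\le W$.

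The protocol is a one-step correction of a pilot estimate, in the sense of Le Cam. All its transmissions take place in a single round.

1. On $M$ dedicated channel uses, $\lfloor K^{0.9}\rfloor$ devices each send one score by TBMA at full energy. The server projects the noisy histogram onto the simplex, obtaining $\hat p$.
2. On the other channel uses, the remaining devices send $\sqrt{\mathcal E/K}\,\mathbf f$. The server rescales the received signal into an unbiased estimate $\hat{\boldsymbol\mu}$ of $\mathbb E_p\mathbf f$.
3. The server draws $\zeta\sim\mathcal N(0,1)$. If $|F_{\hat p}(t)-\beta|>\delta$, it sets $\hat F(t)=F_{\hat p}(t)$. Otherwise, it sets
$$\hat F(t)=F_{\hat p}(t)+\langle\mathbf w(\hat p,t),\hat{\boldsymbol\mu}-\mathbb E_{\hat p}\mathbf f\rangle+\zeta\sqrt{(W-W(\hat p,t))/K}. \tag{6}$$
4. The server outputs $\mathcal A=\{t:\hat F(t)\le\beta+c_K/\sqrt K\}$. Here $c_K$ is the least value in $[0,\infty]$ for which (2) holds.

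The last term of (6) equalizes the variance across $t$, which removes the first-order bias of the coverage. The correction $c_K$ depends neither on $p$ nor on the data. For $K=1$, the server accepts all scores.

**Lemma 1.** *Under the reading condition, the protocol is reliable for every $K$, the correction satisfies $c_K\to0$, and*
$$V^+\le n\left(\sigma^2+\kappa^2/\mathcal E\right).$$

*Proof:* See Appendix A.

### B. Rank-Weighted Transmission

The first encoder targets fixed $n$ and large $M$. Define
$$b_j=\operatorname{Bin}(j;n-1,\beta),\qquad\Pi_n=\sum_{j=0}^{n-1}b_j^2 .$$
The $b_j$ are the weights of the classical Bernstein quantile estimator.

Fix $B\ge2$ and a small $\epsilon\in(0,1)$. Take a $B$-ary tree with internal levels $0,\dots,L-1$, where $L-1$ is the first level whose nodes have length at most $\epsilon$. For an internal node $I$, let $\mathbf c_I(s)=\mathbf c_i$ if $s$ lies in the $i$-th child of $I$, and let $\mathbf c_I(s)=0$ if $s\notin I$. A device with unsorted scores $S_1,\dots,S_n$ forms three layers.

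- The *main layer* has one block for each internal node $I$. The block equals $b_j\mathbf c_I(S)$ if $I$ contains exactly one local score $S$ and $j$ local scores lie to the left of $I$. Otherwise it is zero.
- The *auxiliary layer* is $(\mathbf c_I(S_1))_I$.
- The *anchor layer*, used for $n\ge2$, contains the pair $(\mathbb 1\{S_1\in I\},\mathbb 1\{S_1\in I,\,S_2\le x\})$ for every internal node $I$ and every left endpoint $x$ of a child of $I$.

Because the main layer sends only isolated scores, its energy is governed by $\sum_jb_j^2$ even when the scores cluster.

### C. Pivot-Based Transmission

The second encoder is order-optimal for all $M$ once $n$ exceeds a constant. It locates the quantile through a chain of increasingly close reference points.

Split the local scores into three parts of size $d=\lfloor n/3\rfloor$. Let $N_i(I)$ count the scores of part $i$ in $I$, and write $N_i(a)=N_i((0,a])$. Take the binary tree whose leaves have length in $(1/(2d),1/d]$, and let $L$ be its number of levels. Each leaf lies within one bin and has mass at most $1/d$. Let $\bar r$ be the power of two in $[\sqrt d,2\sqrt d)$. The *scales* are $r=4,8,\dots,\bar r$.

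A *pivot* is the midpoint $a$ of an internal node. We denote the two children of this node by $I_a^-$ and $I_a^+$. Part $i\in\{1,2\}$ gives the pivot the weight
$$g_{i,r}(a)=\frac{\sqrt{XY+X+Y}}r,\qquad X=N_i(I_a^-)\wedge r,\quad Y=N_i(I_a^+)\wedge r, \tag{7}$$
where $\wedge$ denotes the minimum. The term $XY$ counts pairs of nearby scores that the tree separates at $a$. Each pair is separated only once, which keeps the total energy small. Nevertheless, independent devices give weight to the same pivots.

Let $C_0$ be a large absolute constant, and let $O_a$ be the indicator of the event $|N_1(a)-\beta d|\le C_0\bar r$. The layers are as follows.

- The *top layer* contains, for each pivot $a$, the pair $(G,GZ)$ with
$$G=g_{1,\bar r}(a)\,O_a,\qquad Z=\mathbb 1\{N_3(a)>\beta d\}.$$
- The *increment layer* of each scale $r<\bar r$ contains, for each ordered pair of pivots $(a,a')$, the pair $(G,GZ)$ with
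$$G=g_{1,r}(a)\,g_{2,2r}(a')\,O_a\,\mathbb 1\{N_2(I)\le C_0r\},\qquad Z=(1-1/r)^{N_3(I)}.$$
Here $I$ is the half-open interval between $a$ and $a'$.
- The *occupancy layer* contains, for each node $I=(x_I,y_I]$, the bit
$$h_I=\mathbb 1\{N_3(I)\ge1,\ |N_3(x_I)-\beta d|\le\bar r\}.$$
- The *quantile layer* is the tree codeword of the $(\lfloor\beta d\rfloor+1)$-th smallest score of part 3.

The number of channel uses is polynomial in $M$ and $n$, and it does not depend on $K$.

### D. Optimality Analysis

**Theorem 1.** *For all $M\ge3$, $n\ge1$ and $\mathcal E>0$,*
$$V^-\asymp V^+\asymp1+\frac1{\mathcal E}\left(1+\frac{\ln^2M}{\sqrt n}\right).$$

*Proof:* Appendix C proves the upper bound, and Appendix D proves the lower bound.

Without the normalization by $N$, the three terms of the error are
$$\frac1{Kn},\qquad\frac1{K\mathcal En},\qquad\frac{\ln^2M}{K\mathcal E\,n^{3/2}} .$$
The channel error therefore falls as $n^{-3/2}$ until $n$ is of order $\ln^4M$, and as $n^{-1}$ afterwards. In the second regime, $M$ levels cost no more than three levels, up to a constant factor.

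**Theorem 2.** *For all $n\ge1$ and $\mathcal E>0$,*
$$\lim_{M\to\infty}\frac{\mathcal EV^-}{\ln^2M}=\lim_{M\to\infty}\frac{\mathcal EV^+}{\ln^2M}=\frac1{\pi^2\,n\,\Pi_n}.$$

*Proof:* Appendix B proves the upper bound, and Appendix D proves the lower bound.

Sending histograms with the codebook (4) gives the coefficient $n/\pi^2$. The exact high-resolution gain over that scheme is thus $n^2\Pi_n$. By the local limit theorem,
$$n^2\Pi_n\sim\frac{n^{3/2}}{2\sqrt{\pi\alpha(1-\alpha)}}\qquad(n\to\infty).$$
For $n=20$ and $\alpha=0.1$, which are values used in [1], the limiting gain is about $88$, or $19$ dB.

## V. Conclusions and Outlooks

Local calibration data can replace transmit energy, and Theorems 1 and 2 give the optimal rate of exchange. The saving requires encoders that are nonlinear in the local histogram, as shown in Appendix D.

Coverage holds at every $K$, but the error bounds let $K$ grow first. The correction $c_K$ is not given in closed form, the constants in Theorem 1 are large, and the region $\mathcal A$ need not be an interval. Directions for further work include finding how many devices the bounds require, restricting the bandwidth, and allowing different distributions across devices.

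## Appendix

### A. Proof of Lemma 1

Use a generic value $c$ in place of $c_K$. For each $p$, the coverage is nondecreasing and right-continuous in $c$, and it equals one at $c=\infty$. Hence $c_K$ exists and the protocol is reliable. Below, constants may depend on everything except $K$, $p$, $\hat p$ and $t$.

The pilot has sub-Gaussian errors of scale $O(K^{-0.4})$. Thus $\|\hat p-p\|\le K^{-1/3}$ except with probability $o(1/K)$. Loss and coverage are bounded, so we may condition on such a value of $\hat p$. The pilot is independent of $\hat{\boldsymbol\mu}$.

Let $c\in[0,1]$. For large $K$, the regions $\mathcal A$ and $\mathcal A^*$ agree at every $t$ with $|F_{\hat p}(t)-\beta|>\delta$. For any other $t$, put $\mathbf w=\mathbf w(\hat p,t)$, so that $\|\mathbf w\|^2\le\mathcal EW$. Taylor's formula at $\hat p$ gives
$$\langle\mathbf w,\mathbb E_p\mathbf f-\mathbb E_{\hat p}\mathbf f\rangle=F_p(t)-F_{\hat p}(t)+O(K^{-2/3}).$$
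Up to $O(K^{-1/6})$, the variable $\sqrt K(\hat F(t)-F_p(t))$ is therefore a centered Gaussian variable plus a sum of independent centered variables bounded by $O(K^{-1/2})$.

Its variance is $W+o(1)$, because the variances of $\langle\mathbf w,\mathbf f\rangle$ under $p$ and $\hat p$ differ by $o(1)$. By Lindeberg's theorem, its distribution function converges to that of $\xi\sim\mathcal N(0,W)$, uniformly in $p$, $\hat p$ and $t$. By Hoeffding's inequality, its tails are uniformly sub-Gaussian.

Substitute $x=\sqrt K(F_p(t)-\beta)$ in the integrals defining coverage and loss. Dominated convergence gives, uniformly in $p$ and $c\in[0,1]$,
$$\sqrt K\,(\mathbb EP(\mathcal A)-\beta)\to\mathbb E(c-\xi)=c,\qquad K\,\mathbb E\,\ell(\mathcal A,p)\to\mathbb E(c-\xi)^2=W+c^2 .$$
The first limit shows that every $c>0$ eventually satisfies (2), so $c_K\to0$. The second then gives $V^+\le nW$. ∎

### B. Proof of the Upper Bound in Theorem 2

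We verify the reading condition for the encoder of Sec. IV-B, with $\delta=\epsilon$. In this proof, $C$ depends only on $n$ and $\alpha$.

**First step: Following the path to $t$.** Let $I_l=(x_l,y_l]$ be the node of level $l$ that contains $t$. Put $x_L=t$ and $Q_l=(x_l,x_{l+1}]$. These intervals partition $(0,t]$.

By (4), there are vectors $\mathbf w_l$ of norm at most $\gamma_B$ such that
$$\mathbb E\langle\mathbf w_l,\mathbf c_{I_l}(S)\rangle=P(Q_l)\quad\text{for every }p.$$
For $l<L-1$, the vector $\mathbf w_l$ is one of the $\tilde{\mathbf c}_j$. For $l=L-1$, the node lies within a bin, and $\mathbf w_l$ is a convex combination of two consecutive ones. The functions $\langle\mathbf w_l,\mathbf c_{I_l}(\cdot)\rangle$ are nonnegative, and their sum is at most one.

The auxiliary layer therefore reads $\mathrm DF(t)$ for *every* $t$, with noise cost at most $L\gamma_B$ and sampling cost at most one. For $n=1$ we use only this layer and go to the final step.

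**Second step: Reading the coarse part.** Let $|F(t)-\beta|\le\epsilon$, and let $k$ be the first level with $P(I_k)\le\epsilon$. Then $1\le k\le L-1$, and
$$\mathrm DF(t)=\mathrm DF(x_k)+\sum_{l\ge k}\mathrm DP(Q_l).$$
The anchor layer has squared norm at most $2BL$, and $P(I_{k-1})>\epsilon$. By (5), it reads $\mathrm DF(x_k)$ with noise cost at most $2\sqrt{BL}/\epsilon$ and sampling cost at most $1/\epsilon$.

**Third step: Reading the fine part.** Each rank contributes to at most one block per level. The main layer thus has squared norm at most $L\Pi_n$. The inner product of its block $I_l$ with $\mathbf w_l$ has mean $\mu_l=nP(Q_l)\Lambda_l$, where
$$\Lambda_l=\sum_jb_j\binom{n-1}jF(x_l)^j\,(1-F(y_l))^{n-1-j}.$$
For $l\ge k$, both $F(x_l)$ and $F(y_l)$ are within $2\epsilon$ of $\beta$. Hence $\Lambda_l\ge\Pi_n-C\epsilon\ge\Pi_n/2$ for small $\epsilon$, and
$$\sum_{l\ge k}\mathrm DP(Q_l)=\sum_{l\ge k}\frac{\mathrm D\mu_l}{n\Lambda_l}-\sum_{l\ge k}\frac{P(Q_l)}{\Lambda_l}\,\mathrm D\Lambda_l .$$
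The main layer reads the first sum with sampling cost at most $C$ and noise cost at most
$$\frac{L\gamma_B\sqrt{\Pi_n}}{n(\Pi_n-C\epsilon)}.$$
The second sum is a combination of the forms $\mathrm DF(x_l)$ and $\mathrm DF(y_l)$. Its absolute coefficients add up to at most $C\sum_{l\ge k}P(Q_l)\le C\epsilon$. The auxiliary layer reads it with noise cost at most $C\epsilon L\gamma_B$ and sampling cost at most $C\epsilon$.

**Final step: Taking limits.** For fixed $B$ and $\epsilon$, we have $L=\log_BM+O(1)$, and the sampling costs are bounded. Lemma 1 gives
$$\limsup_{M\to\infty}\frac{\mathcal EV^+}{\ln^2M}\le n\Big(\frac{\gamma_B}{\ln B}\Big)^2\Big(\frac1{n\sqrt{\Pi_n}}+C\epsilon\Big)^2 .$$
Letting $\epsilon\to0$ and $B\to\infty$ completes the proof. ∎

### C. Proof of the Upper Bound in Theorem 1

Suppose first that $n$ is below a constant depending on $\alpha$. The tree codeword of one score reads $\mathrm DF(t)$ at the integers, and hence everywhere by interpolation. The noise cost is $\lesssim\ln M$ and the sampling cost is at most one, so Lemma 1 gives the claim.

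We may thus assume that $d$ is large, and use the encoder of Sec. IV-C with $\delta=d^{-1/2}$. The de Moivre–Laplace theorem gives
$$\operatorname{Bin}(j;d,u)\asymp\operatorname{Bin}(j;d-1,u)\asymp d^{-1/2}\quad\text{if }|u-\beta|\le3/\sqrt d\text{ and }|j-\beta d|\le2\sqrt d. \tag{8}$$
Fix $p$ and $t$ with $|F(t)-\beta|\le\delta$. For the scales $r$, choose nested intervals $J_r=(t,t_r]$ of mass $r/d$.

We say that nonnegative random weights $G_j$ are *matched* to a distribution $\nu$ if, on the support of $\nu$, both $\nu(j)$ and $\mathbb EG_j^2$ are at most an absolute constant times $(\mathbb EG_j)^2$.

**First step: Bounding the energy of the pivots.** Let $\mathcal J$ be a set of pivots on which $N_i(a)$ varies by at most $q$. We claim that
$$\sum_{a\in\mathcal J}g_{i,r}(a)^2\le(2+q/r)(2+L/r). \tag{9}$$
Associate with $a$ the $X$ largest scores in $I_a^-$ and the $Y$ smallest scores in $I_a^+$. Their ranks lie in $(N_i(a)-r,N_i(a)+r]$, so at most $q+2r$ scores are involved in all.

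Each score is associated with at most $L$ pivots. This gives $\sum(X+Y)\le L(q+2r)$. The product $XY$ counts pairs that are separated at $a$ and whose ranks differ by less than $2r$. No pair is counted at two pivots, so $\sum XY\le2r(q+2r)$. Adding the two bounds proves (9).

**Second step: Finding common pivots.** We construct a distribution $\nu_r$ on pivots in $J_r$ to which the weights $g_{i,r}$ are matched.

Call a node $I$ *heavy* if $d\,P(I\cap J_r)\ge2$. The root is heavy, and no leaf is. For the pivot $a$ of a heavy node, put $x_a=d\,P(I_a^-\cap J_r)$ and $y_a=d\,P(I_a^+\cap J_r)$.

Starting at the root, expand $(x_a+y_a)^2$ at every heavy node. The expansion ends at disjoint non-heavy nodes, whose values $d\,P(I\cap J_r)$ are below $2$ and add up to $r$. Therefore
$$r^2\le2\sum_ax_ay_a+2r .$$
Since $r\ge4$, we obtain $\sum_ax_ay_a\ge r^2/4$. Let $\nu_r(a)$ be proportional to $x_ay_a$. Its support lies in $J_r$, because $J_r$ has mass on both sides of each such pivot.

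For $a$ in the support, define $\bar x=d\,P(I_a^-)$, $\bar y=d\,P(I_a^+)$ and
$$\bar g^2=\big(1+(\bar x\wedge r)\big)\big(1+(\bar y\wedge r)\big)/r^2 .$$
Then $\nu_r(a)\le4x_ay_a/r^2\le4\bar g^2$. The counts are multinomial, so $\mathbb E[XY]\le\min\{\bar x\bar y,\bar xr,r\bar y,r^2\}$. It follows that $\mathbb Eg_{i,r}(a)^2\le\bar g^2$.

Next, the inequality $1+X\ge(1+(\bar x\wedge r))/17$ holds with probability at least $3/4$. It is automatic if $\bar x\le16$. Otherwise, Chebyshev's inequality gives $\Pr(N_i(I_a^-)<\bar x/2)\le4/\bar x<1/4$. The same holds for $Y$. Heaviness also gives $\Pr(X+Y=0)\le e^{-2}<1/4$.

When $X+Y\ge1$, we have $XY+X+Y\ge(1+X)(1+Y)/2$. Thus $g_{i,r}(a)\ge\bar g/25$ with probability at least $1/4$. This gives $\mathbb Eg_{i,r}(a)\ge\bar g/100$, and the weights are matched.

**Third step: Reading the chain of pivots.** Hold the distributions $\nu_r$ fixed, and define the linear functionals $\bar F_r=\sum_a\nu_r(a)F(a)$. For every probability vector,
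$$F(t)=\bar F_{\bar r}+\sum_{r<\bar r}(\bar F_r-\bar F_{2r})-(\bar F_4-F(t)). \tag{10}$$

By independence, the products $g_{1,r}(a)g_{2,2r}(a')$ are matched to $\nu_r\otimes\nu_{2r}$. We check that the indicators in Sec. IV-C preserve matching. For $a\in J_{\bar r}$, Chebyshev's inequality gives $\Pr(O_a=0)\le(C_0-2)^{-2}$. For $a,a'\in J_{2r}$, Markov's inequality gives $\Pr(N_2(I)>C_0r)\le2/C_0$. By the Cauchy–Schwarz inequality, a sufficiently large absolute $C_0$ ensures that the indicators remove at most half of each mean weight. The weights $G$ of the top and increment layers are therefore matched.

Now consider any layer of pairs $(G_j,G_jZ_j)$ with $\sum_jG_j^2\le Q$ and weights matched to $\nu$. Suppose that $\mathbb EZ_j$ is a function of an interval mass $P(I_j)$, with slope at least $s$ in absolute value at $p$, for all $j$ in the support of $\nu$. Matching gives $\sum_j\nu(j)^2/(\mathbb EG_j)^2\lesssim1$. By (5), the layer reads any signed sum $\sum_j\pm\nu(j)\,\mathrm DP(I_j)$ with
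$$\text{noise cost}\lesssim\sqrt Q/s,\qquad\text{sampling cost}\lesssim1/s. \tag{11}$$

For the top layer, (9) gives $Q\lesssim1+L/\bar r$. The slope is $d\operatorname{Bin}(\lfloor\beta d\rfloor;d-1,F(a))\gtrsim\sqrt d$, by (8). This layer reads $\mathrm D\bar F_{\bar r}$.

For the increment layer of scale $r$, apply (9) first to $a'$ and then to $a$. This gives $Q\lesssim(\bar r/r)(1+L/r)^2$. Here $\mathbb EZ=(1-P(I)/r)^d$ and $P(I)\le2r/d$, so $s\gtrsim d/r$. This layer reads $\mathrm D(\bar F_r-\bar F_{2r})$ with
$$\text{noise cost}\lesssim\frac{\sqrt{\bar r}}d\Big(\sqrt r+\frac L{\sqrt r}\Big),\qquad\text{sampling cost}\lesssim\frac rd .$$
The sums over $r$ are geometric. Together, the top and increment layers have noise cost $\lesssim d^{-1/2}+Ld^{-3/4}$ and sampling cost $\lesssim d^{-1/2}$.

**Fourth step: Reading the remainder.** For a pivot $a\in J_4$, the interval $(t,a]$ consists of at most $2L$ nodes and a piece of one leaf. That piece has a fixed fraction of the leaf's mass under every probability vector. Averaging over $\nu_4$ gives
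$$\bar F_4-F(t)=\sum_Ic_IP(I),\qquad0\le c_I\le1,\qquad\sum_Ic_I\le2L+1,\qquad\sum_Ic_I\mathbb 1_I\le\mathbb 1_{J'} .$$
Here $J'$ is the union of $J_4$ and that leaf, so $P(J')\le5/d$.

For $I\subseteq J'$, put $u=F(x_I)$ and $\theta=P(I)/(1-u)\lesssim1/d$. Then
$$\mathbb Eh_I=\sum_{|j-\beta d|\le\bar r}\operatorname{Bin}(j;d,u)\left(1-(1-\theta)^{d-j}\right).$$
By (8), the partial derivative in $\theta$ is $\gtrsim d$. The partial derivative in $u$ has absolute value at most
$$d\theta\sum_j|\partial_u\operatorname{Bin}(j;d,u)|\le d\theta\sqrt{\frac d{u(1-u)}}\lesssim d^{3/2}P(I).$$
Solving for $\mathrm D\theta$ and using $P(I)=(1-u)\theta$, we obtain
$$\mathrm DP(I)=A_I\,\mathrm D\mathbb Eh_I+A_I'\,\mathrm DF(x_I),\qquad0<A_I\lesssim1/d,\qquad|A_I'|\lesssim\sqrt d\,P(I).$$

Occupied nodes of one level have distinct values of $N_3(x_I)$. The occupancy layer thus has squared norm at most $L(2\bar r+1)$. It reads $\sum_Ic_IA_I\,\mathrm D\mathbb Eh_I$ with noise cost $\lesssim L\sqrt{\bar r}/d\lesssim Ld^{-3/4}$. Its sampling cost is $\lesssim1/d$, because $0\le\sum_Ic_IA_Ih_I\lesssim N_3(J')/d$.

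Finally, $\mathbb 1\{N_3(x_I)>\beta d\}$ is a sum of at most $L$ entries of the quantile layer. By (8), that layer reads $\mathrm DF(x_I)$ with noise cost $\lesssim L/\sqrt d$ and sampling cost $\lesssim1/\sqrt d$. Since $\sum_Ic_I|A_I'|\lesssim d^{-1/2}$, the remaining terms have noise cost $\lesssim L/d$ and sampling cost $\lesssim1/d$.

**Final step: Adding the costs.** By (10), the reading condition holds with
$$\sigma\lesssim n^{-1/2},\qquad\kappa\lesssim n^{-1/2}+Ln^{-3/4}.$$
We have $L\lesssim\ln M+\ln n$ and $\ln^2n\lesssim\sqrt n$, so Lemma 1 gives the claim. ∎

### D. Proof of the Lower Bounds in Theorems 1 and 2

This proof does not use the reliability constraint. Call $(p,m,\phi)$ a *test triple* if $\phi$ is a zero-sum vector supported within the support of $p$, and
$$p_m>0,\qquad F(m-\tfrac12)=\beta,\qquad\phi_m=0,\qquad\sum_{i<m}\phi_i=1 .$$
Throughout, $f$ denotes a symmetric map from $\{1,\dots,M\}^n$ to the unit ball of a Hilbert space.

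**First step: Reducing to the mean signal.** Suppose that every such $f$ admits a test triple with $\|\mathrm D\mathbb Ef\|^2\le\Theta$ at $p$ in direction $\phi$. We show that
$$V^-\ge\frac n{\mathcal E\Theta}. \tag{12}$$

Take a sequence of protocols that attains $V^-$, and let $\Omega$ be the shared randomness. Let $f_k$ be the conditional mean of $\mathbf u_k/\sqrt{\mathcal E}$ given $\Omega$ and the quantized local scores, symmetrized over the order of the scores. Viewed as a square-integrable function of $\Omega$, the vector $f^{(K)}=(f_1,\dots,f_K)$ defines a map of the above kind.

Along a subsequence, the Gram matrices of the values of $f^{(K)}$ converge. The limit is the Gram matrix of another such map $f$. Take its test triple, and consider the family $p_\theta=p+\theta\phi$ for $|\theta|\le h=K^{-1/4}$. Give $\theta$ the prior density $h^{-1}\cos^2(\pi\theta/(2h))$.

On bin $m$, use the coordinate $x=p_m(s-m+\frac12)$. There, $F_{p_\theta}(s)-\beta=x+\theta$ and $dF_{p_\theta}=dx$. Restricting (3) to this bin gives
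$$\ell(\mathcal A,p_\theta)\ge2\int_{-p_m/2}^{p_m/2}(x+\theta)\big(\mathbb 1_{\mathcal A}-\mathbb 1\{x\le-\theta\}\big)\,dx .$$
Let $\hat\theta$ be the posterior mean given $(\mathbf v,\Omega)$. The posterior expectation of the right side is minimized by the region $\{x\le-\hat\theta\}$. For this region and large $K$, the right side equals $(\theta-\hat\theta)^2$.

The van Trees inequality [18] bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the information of the prior. It yields
$$\sup_p\mathbb E\,\ell\ge\Big(\sup_{|\theta|\le h}\mathcal I(\theta)+\pi^2\sqrt K\Big)^{-1}, \tag{13}$$
where $\mathcal I(\theta)$ is the Fisher information of $(\mathbf v,\Omega)$.

Let $\xi_k$ be the derivative in $\theta$ of the log-likelihood of device $k$'s data. It is centered, and bounded uniformly for large $K$. Given $\Omega$, the signal $\mathbf v$ is $\mathbf u_k+\mathbf z$ plus an independent vector. The Cauchy–Schwarz and Jensen inequalities give
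$$\mathcal I(\theta)=\mathbb E\Big(\sum_k\mathbb E[\xi_k\mid\mathbf v,\Omega]\Big)^2\le K\sum_k\mathbb E\big(\mathbb E[\xi_k\mid\mathbf u_k+\mathbf z,\Omega]\big)^2 .$$

Fix $\Omega$ and drop the index $k$. Define
$$\mathsf L_{\mathbf u}(\mathbf y)=e^{\langle\mathbf u,\mathbf y\rangle-\|\mathbf u\|^2/2},\qquad\mathsf a=\mathbb E[\xi\mathsf L_{\mathbf u}],\qquad\mathsf b=\mathbb E\,\mathsf L_{\mathbf u}.$$
The summand equals $\int\mathsf a^2/\mathsf b$ with respect to the standard Gaussian measure. With an independent copy $(\xi',\mathbf u')$,
$$\int\mathsf a^2=\mathbb E\big[\xi\xi'e^{\langle\mathbf u,\mathbf u'\rangle}\big]=\|\mathbb E[\xi\mathbf u]\|^2+O(K^{-2}).$$
Lognormal moments give $\|\mathsf L_{\mathbf u}-1\|_4=O(K^{-1/2})$ and $\|1/\mathsf L_{\mathbf u}\|_4=O(1)$, uniformly in the dimension $T$. By convexity, $\|\mathsf a\|_4$ and $\|\mathsf b-1\|_4$ are $O(K^{-1/2})$, and $\|1/\mathsf b\|_4=O(1)$. Hölder's inequality then gives $\int\mathsf a^2|1/\mathsf b-1|=O(K^{-3/2})$.

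Since $\mathbb E[\xi\mathbf u]=\partial_\theta\mathbb E\mathbf u$, summing over $k$ and averaging over $\Omega$ yields, uniformly in $|\theta|\le h$,
$$\mathcal I(\theta)\le K\mathcal E\,\big\|\partial_\theta\mathbb E_{p_\theta}f^{(K)}\big\|^2+O(\sqrt K)\le K(\mathcal E\Theta+o(1)).$$
Together with (13), this proves (12).

**Second step: Hiding the quantile in a cell.** Consider disjoint intervals of bins, called *cells*. One of them, $\mathcal W$, has $H\ge3$ bins. For each $m\in\mathcal W$, let $p^m$ be supported on the cells and uniform within each cell, with $p^m_m>0$ and $F(m-\frac12)=\beta$.

For a tuple $\mathbf C$ of $n-1$ cells, let $P_m(\mathbf C)$ be its probability under $p^m$. For $i\in\mathcal W$, average $f(i,\cdot)$ over independent uniform draws from the cells of $\mathbf C$. Subtract the average of the result over $i\in\mathcal W$, and call the difference $\psi_{\mathbf C}(i)$. Put
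$$e(\mathbf C)=\frac1H\sum_{i\in\mathcal W}\|\psi_{\mathbf C}(i)\|^2\le1,\qquad\chi_H=\frac1H\sum_{1\le j<H/2}\cot\frac{\pi j}H=\frac{\ln H}\pi+O(1).$$
Note that $\chi_H>0$. We claim that, for any positive weights $\omega(\mathbf C)$, some test triple satisfies
$$\|\mathrm D\mathbb Ef\|^2\le\frac{n^2\,\Xi\,\bar e}{\chi_H^2},\qquad\Xi=\max_m\sum_{\mathbf C}\frac{P_m(\mathbf C)^2}{\omega(\mathbf C)},\qquad\bar e=\sum_{\mathbf C}\omega(\mathbf C)e(\mathbf C). \tag{14}$$

For a zero-sum $\phi$ supported on $\mathcal W$, symmetry gives, at $p^m$,
$$\mathrm D\mathbb Ef=n\sum_{\mathbf C}P_m(\mathbf C)\sum_i\phi_i\psi_{\mathbf C}(i).$$
By the Cauchy–Schwarz inequality, its squared norm is at most $n^2\Xi\,\mathcal Q(\phi)$, where
$$\mathcal Q(\phi)=\sum_{\mathbf C}\omega(\mathbf C)\Big\|\sum_i\phi_i\psi_{\mathbf C}(i)\Big\|^2 .$$
This quadratic form does not depend on $m$, and its trace is $H\bar e$.

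Identify $\mathcal W$ with $\{1,\dots,H\}$. For $1\le j<H/2$, let $\lambda_j$ be the sum of the values of $\mathcal Q$ at the vectors $(\cos(2\pi ji/H))_i$ and $(\sin(2\pi ji/H))_i$. These vectors are orthogonal with squared norm $H/2$, so $\sum_j\lambda_j\le H^2\bar e/2$. Consider
$$\phi^m_i=\sum_ja_j\sin\frac{2\pi j(m-i)}H,\qquad s_m=\sum_{i<m}\phi_i^m .$$
Each $\phi^m$ has zero sum and vanishes at $m$. Orthogonality and the identity $\sum_{k=1}^{H-1}(1-k/H)\sin(2\pi jk/H)=\frac12\cot(\pi j/H)$ give
$$\frac1H\sum_m\mathcal Q(\phi^m)=\frac12\sum_ja_j^2\lambda_j,\qquad\frac1H\sum_ms_m=\frac12\sum_ja_j\cot\frac{\pi j}H .$$

If some $\lambda_j$ is zero, using only that frequency gives an $m$ with $s_m\ne0$ and $\mathcal Q(\phi^m)=0$. Otherwise, take $a_j=\cot(\pi j/H)/\lambda_j$. Both averages then equal
$$\Sigma=\frac12\sum_j\frac{\cot^2(\pi j/H)}{\lambda_j}\ge\frac{\chi_H^2}{\bar e},$$
by the Cauchy–Schwarz inequality. The average of $s_m^2$ is at least $\Sigma^2$, so some $m$ has $s_m\ne0$ and $\mathcal Q(\phi^m)\le s_m^2/\Sigma$. In both cases, $(p^m,m,\phi^m/s_m)$ satisfies (14).

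To bound $e(\mathbf C)$, we use the following fact. If $X_1,\dots,X_n$ are independent and $f=f(X_1,\dots,X_n)$, then the vectors $\mathbb E[f\mid X_i]-\mathbb Ef$ are projections of $f$ onto mutually orthogonal subspaces. Hence
$$\sum_i\mathbb E\big\|\mathbb E[f\mid X_i]-\mathbb Ef\big\|^2\le1. \tag{15}$$

**Third step: Proving the lower bound in Theorem 1.** Let $\eta=\min\{\alpha,\beta\}/2$. On the first three bins, take
$$p=(\beta-\eta,\,2\eta,\,\alpha-\eta),\qquad m=2,\qquad\phi=(1,0,-1).$$
Then $\mathbb E\xi_k^2\lesssim n$. The full data have Fisher information $\lesssim N$, so (13) gives $V^-\gtrsim1$. Furthermore, $\|\mathrm D\mathbb Ef\|^2=\|\mathbb E[\xi_kf]\|^2\lesssim n$, so (12) gives $V^-\gtrsim1/\mathcal E$. This suffices for $M\le4$.

For $M\ge5$, use the cells $\{1\}$, $\mathcal W=\{2,\dots,M-1\}$ and $\{M\}$. Give $\mathcal W$ the mass $\epsilon=\eta/\sqrt n$. The cell probabilities under $p^m$ are then
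$$\big(\beta-\tau_m\epsilon,\ \epsilon,\ \alpha-(1-\tau_m)\epsilon\big),$$
where $\tau_m\in(0,1)$ is the relative position of the midpoint of bin $m$ in $\mathcal W$.

Fix $m_0\in\mathcal W$ and take $\omega=P_{m_0}$. The $\chi^2$-divergence between any two of these cell distributions is at most $2\epsilon^2/\eta\le1/n$. Hence $\Xi\le(1+1/n)^{n-1}\le3$.

Apply (15) conditionally on the cells of all $n$ scores. Keep the terms whose score lies in $\mathcal W$, and average under $p^{m_0}$. This gives $n\epsilon\bar e\le1$. By (14), we may take $\Theta\lesssim n^{3/2}/\ln^2M$, and (12) yields
$$V^-\gtrsim\frac{\ln^2M}{\mathcal E\sqrt n}.$$
The three bounds together prove the lower bound in Theorem 1.

The same argument covers the second benchmark of Sec. III-B. For encoders that are linear in the local histogram, $f(m_1,\dots,m_n)=\frac1n\sum_if(m_i,\dots,m_i)$, and this identity passes to the limit of Gram matrices. Then $e(\mathbf C)\le n^{-2}$, so such protocols have normalized error $\gtrsim n\ln^2M/\mathcal E$.

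**Final step: Proving the lower bound in Theorem 2.** Fix a large integer $q$. In this step, the constants in $O(1/q)$ depend only on $n$ and $\alpha$. Form $Q_0$ consecutive cells of $H=\lfloor M/Q_0\rfloor$ bins each, where $Q_0$ is chosen below.

For any $n$ distinct cells, draw one uniform bin independently from each. Let $e_0,\dots,e_{n-1}$ be the terms of (15), listed in increasing order of the cells. Color this set of cells by the vector $(\lfloor qe_j\rfloor)_j$. There are at most $(q+1)^n$ colors.

Ramsey's theorem [19] states that, if $Q_0$ is large enough in terms of $n$, $q$ and the number of colors, then some $2q+1$ cells have all their $n$-subsets of one color. Fix such a $Q_0$, which depends neither on $M$ nor on $f$. On the selected cells, there are constants $\tilde e_j>0$ such that every $n$-subset satisfies
$$e_j\le\tilde e_j,\qquad\sum_j\tilde e_j\le1+n/q .$$

Let $\mathcal W$ be the middle selected cell, and give it mass $1/q$. Under $p^m$, the $q$ selected cells on its left share the mass $\beta-\tau_m/q$ equally. The $q$ selected cells on its right share the rest equally. For a fixed $m_0$, we have $P_m\le(1+O(1/q))P_{m_0}$.

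If $\mathbf C$ consists of distinct cells other than $\mathcal W$, with $j$ of them to its left, put $\tilde e(\mathbf C)=\tilde e_j$. Otherwise put $\tilde e(\mathbf C)=1$. In all cases $e(\mathbf C)\le\tilde e(\mathbf C)$. Under $P_{m_0}$, the case with index $j$ has probability $b_j+O(1/q)$, and the remaining case has probability $O(1/q)$.

Choose $\omega=P_{m_0}/\sqrt{\tilde e}$. Up to a factor $1+O(1/q)$, both $\Xi$ and $\bar e$ are then at most
$$\sum_{\mathbf C}P_{m_0}(\mathbf C)\sqrt{\tilde e(\mathbf C)}\le\sum_jb_j\sqrt{\tilde e_j}+O(1/q)\le\sqrt{\Pi_n}+O(1/q).$$
By (14), we may take $\Theta=n^2(\Pi_n+O(1/q))/\chi_H^2$. Since $\chi_H/\ln M\to1/\pi$, (12) gives
$$\liminf_{M\to\infty}\frac{\mathcal EV^-}{\ln^2M}\ge\frac1{\pi^2n(\Pi_n+O(1/q))}.$$
Letting $q\to\infty$ completes the proof. ∎
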